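\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\B}{{\mathbb B}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\Ind}{{\mathbf 1}}
\newcommand{\conv}{\operatorname{conv}}

\title{When can independence be dropped in\\ Banach space stochastic approximation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, Stochastic Approximation (SA) converges for martingale difference noise under the same variance bound as for independent noise. In Banach spaces, several convergence theorems are known only for independent noise. We determine the separable Banach spaces in which this restriction is never needed, for contractive drift and Robbins--Monro step sizes.

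Consider a family of centred laws with bounded second moments, and suppose that SA converges for all independent noise with laws in the family. We show that convergence extends, for every such family, to all noise with conditional laws in the family if and only if the space contains no \emph{James forest}. This is a bounded system of vectors, indexed by dyadic trees, whose averages stay away from zero on chains and tend to zero on large antichains. The space $L^1$ and the trace class contain none. The space $C[0,1]$ contains one, and so does a reflexive Banach lattice of cotype 2. A related condition characterizes the spaces in which a polynomial rate for independent noise always implies a polynomial rate for dependent noise.
\end{abstract}

\section{Introduction}

Suppose that we wish to locate the zero $x^*$ of a function $G$ whose values can only be measured with an error. The procedure of Robbins and Monro \cite{RM} is
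\[
X_{n+1}=X_n-\alpha_n\bigl(G(X_n)+Z_{n+1}\bigr),\qquad n\ge0,
\]
where $Z_{n+1}$ is the error and the step sizes satisfy
\begin{equation}\label{steps}
\textstyle 0<\alpha_n\le1,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n\alpha_n^2<\infty .
\end{equation}
In their formulation, the law of the error depends on the point at which the measurement is made. So the errors are in general only martingale differences, even if each measurement uses fresh randomness. In a Hilbert space this causes no difficulty, since martingale differences are orthogonal.

Karandikar and Rao \cite{KR} proved four convergence theorems in a Banach space $\B$. The first two concern Gaussian noise in any separable space, and noise with martingale paths in spaces such as $C[0,1]$. Both assume independence. The other two allow dependence, and require $\B$ to be $p$-uniformly smooth or an $L^p$ space with $1\le p\le2$. Now $L^1$ is not smooth or reflexive and lacks the Radon--Nikodym property, so none of these properties explains the difference between the two groups of results. This leads to the following question.
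\begin{quote}
Suppose that SA converges for all independent noise with laws in a given family. In which Banach spaces does it follow that SA converges for all noise whose \emph{conditional} laws lie in that family?
\end{quote}

Two earlier lines of work bear on this. The first treats the family of \emph{all} centred laws with a given variance bound. For this family the law of large numbers holds for independent variables exactly when $\B$ is B-convex (Beck \cite{Beck}), and for martingale differences exactly when $\B$ is super-reflexive (Pisier \cite{Pisier}). James \cite{James1} showed that these two classes differ. These results say nothing about smaller families in $L^1$ or $C[0,1]$, which are not B-convex. The second line of work is the theory of decoupling \cite{KW,CV1,CV2}. A decoupling inequality gives a positive answer to our question. It holds in UMD spaces and in $L^1$, but we will see that it is not necessary. Recent quantitative results on SA in Banach spaces, such as \cite{Mou} and \cite{Diak}, work with i.i.d.\ samples or with smoothable norms.

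In learning theory, uniform martingale laws of large numbers for a \emph{given} class of functions are characterized in \cite{RST2}, and adversaries restricted to a given family of laws are studied in \cite{RST1,BK}. Our question concerns all families at once, and asks for a condition on the space.

We show that there is exactly one obstruction, which we call a James forest. If $\B$ contains no James forest, independence can always be dropped. If it contains one, the implication fails even in the original setting of Robbins and Monro, with bounded errors whose law depends only on the current iterate. We also prove a dichotomy for rates. Depending on the space, either a polynomial rate for independent noise always yields a polynomial rate for dependent noise, or it yields no rate at all.

\section{Notations and Main Results}

Let $\B\ne\{0\}$ be a real separable Banach space. For a random vector $\xi$, write $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$. We use the framework of \cite{KR}. The drift $G:\B\to\B$ is a Borel function such that, for some $x^*\in\B$, $\theta\ge1$ and $0\le\rho<1$,
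\begin{equation}\label{drift}
\|\theta^{-1}G(x)-(x-x^*)\|\le\rho\|x-x^*\|,\qquad x\in\B .
\end{equation}
For instance, $G(x)=x-F(x)$ with $F$ a contraction. The multipliers $\lambda_n:\B^{n+1}\to\R$ are Borel functions such that, for some constant $C>0$,
\begin{equation}\label{mult}
|\lambda_n(u_0,\dots,u_n)|\le C\bigl(1+\max_{k\le n}\|u_k\|\bigr).
\end{equation}
Starting from a fixed $X_0\in\B$, let
\begin{equation}\label{SA}
X_{n+1}=X_n-\alpha_n\bigl(G(X_n)+\lambda_n(X_0,\dots,X_n)Z_{n+1}\bigr),\qquad n\ge0 .
\end{equation}

A \emph{noise model} is a nonempty set $\cP$ of Borel probability measures on $\B$ with mean zero and uniformly bounded second moments. A sequence $(Z_n)_{n\ge1}$ adapted to a filtration $(\cF_n)_{n\ge0}$ is a \emph{$\cP$-sequence} if the conditional law of $Z_n$ given $\cF_{n-1}$ lies in $\cP$ almost surely, for each $n$.

We call $\cP$ \emph{admissible} if $X_n\to x^*$ almost surely for every $\cP$-sequence, every $X_0$, and all $\alpha_n,G,\lambda_n$ satisfying \eqref{steps}--\eqref{mult}. We call $\cP$ \emph{admissible under independence} if this holds for every sequence of independent random variables with laws in $\cP$.

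Write $\bar Z_n=(Z_1+\dots+Z_n)/n$ and put
\begin{align*}
r_n(\cP)&=\sup\{\|\bar Z_n\|_2:\ Z_1,\dots,Z_n\text{ independent with laws in }\cP\},\\
m_n(\cP)&=\sup\{\|\bar Z_n\|_2:\ Z_1,\dots,Z_n\text{ a $\cP$-sequence}\}.
\end{align*}
These are the worst errors of the simplest scheme: if $G(x)=x$, $\lambda_n=1$ and $\alpha_n=1/(n+1)$, then $X_n=-\bar Z_n$. The sequences $nr_n$ and $nm_n$ are nondecreasing, by Jensen's inequality, and subadditive. Hence $r_n$ and $m_n$ converge to their infima. The first result says that these two numbers govern all the schemes \eqref{SA}.

\begin{theorem}\label{T1}
A noise model $\cP$ is admissible if and only if $m_n(\cP)\to0$. It is admissible under independence if and only if $r_n(\cP)\to0$. The latter holds as soon as $\bar Z_n\to0$ in probability for every independent sequence with laws in $\cP$.
\end{theorem}

We now describe the geometric condition. Let $T_h$ be the dyadic tree of height $h$, that is, the set of $0$--$1$ strings of length less than $h$, ordered by extension. Let $T$ be the disjoint union of $T_1,T_2,\dots$, where nodes of different trees are incomparable. A \emph{chain} is a set of pairwise comparable nodes. An \emph{antichain} is a set of pairwise incomparable nodes.

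\begin{definition}
Let $\delta>0$ and let $\omega$ be a nondecreasing function on the positive integers. A family $(x_s)_{s\in T_h}$ in the unit ball of $\B$ is a \emph{$(\delta,\omega)$-tree of height $h$} if
\begin{enumerate}[(J1)]
\item for every chain there is $f\in\B^*$ with $\|f\|\le1$ and $f(x_s)\ge\delta$ for all $s$ in the chain;
\item $\|\sum_{s\in A}x_s\|\le\omega(|A|)$ for every nonempty finite antichain $A$.
\end{enumerate}
A \emph{James forest} is a family $(x_s)_{s\in T}$ in the unit ball that satisfies (J1) and (J2) on all of $T$, for some $\delta>0$ and some $\omega$ with $\omega(k)/k\to0$.
\end{definition}

For a family in the unit ball, (J2) holds with some $\omega(k)=o(k)$ if and only if
\begin{equation}\label{few}
\begin{gathered}
\text{for each $\epsilon>0$ there is $q$ such that no $f$ with $\|f\|\le1$}\\
\text{has $f(x_s)\ge\epsilon$ at $q$ pairwise incomparable nodes.}
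\end{gathered}
\end{equation}
Indeed, given $\omega$, take $q$ with $\omega(q)<\epsilon q$. Conversely, \eqref{few} gives $\|\sum_{s\in A}x_s\|\le\epsilon|A|+q$.

The name refers to the James tree space \cite{James2}, whose basis behaves in this way with $\omega(k)=\sqrt k$. The same pattern of consistent chains and inconsistent antichains appears in model theory as the property SOP$_2$ \cite{DS}. Here is the main result.

\begin{theorem}\label{T2}
Let $\B$ be a separable Banach space.
\begin{enumerate}[(a)]
\item If $\B$ contains no James forest, then every noise model that is admissible under independence is admissible.
\item If $\B$ contains a James forest, then there is a noise model $\cP$, consisting of finitely supported laws on a fixed ball, that is admissible under independence and has the following property. For all step sizes satisfying \eqref{steps} there is a Borel kernel $x\mapsto\nu_x\in\cP$ such that the process
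\[
X_0=0,\qquad X_{n+1}=X_n-\alpha_n(X_n+Z_{n+1}),
\]
where $Z_{n+1}$ has conditional law $\nu_{X_n}$ given the past, satisfies $\limsup_n\|X_n\|>0$ almost surely.
\end{enumerate}
\end{theorem}

For rates of convergence, the relative position of the different trees does not matter. Say that $\B$ \emph{contains power trees} if, for some $\delta,K>0$ and $0<\beta\le\frac12$, it contains $(\delta,\omega)$-trees of every height with $\omega(k)=Kk^{1-\beta}$.

\begin{theorem}\label{T3}
Let $\B$ be a separable Banach space.
\begin{enumerate}[(a)]
\item Suppose that $\B$ does not contain power trees. For each $0<\beta\le\frac12$ there are $b,\gamma>0$ such that, for every noise model $\cP$ and every $A>0$,
\[
r_k(\cP)\le Ak^{-\beta}\ \text{ for all }k\quad\Longrightarrow\quad m_n(\cP)\le bAn^{-\gamma}\ \text{ for all }n .
\]
For such a model, if $\lambda_n=1$ and $\alpha_n=1/(\theta(n+1))$, then $\|X_n-x^*\|_2=O(n^{-\gamma'})$ for every $\cP$-sequence and every $0<\gamma'<\min(\gamma,1-\rho)$.
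\item Suppose that $\B$ contains power trees. There is $\beta'>0$ such that, for every positive sequence $\epsilon_n\to0$, some noise model has $r_k(\cP)=O(k^{-\beta'})$ and $\limsup_n m_n(\cP)/\epsilon_n=\infty$.
\end{enumerate}
\end{theorem}

It remains to decide which spaces contain James forests. A bounded set is \emph{relatively super weakly compact} if its ultrapowers are relatively weakly compact in the corresponding ultrapowers of $\B$.

\begin{theorem}\label{T4}
\begin{enumerate}[(a)]
\item If every weakly null sequence in $\B$ is relatively super weakly compact, then $\B$ contains no James forest.
\item There is a James forest in every space containing $c_0$, in every B-convex space that is not super-reflexive, and in a certain reflexive space of cotype 2 with a 1-unconditional basis.
\item In $C[0,1]$, let $\cP$ consist of the laws of continuous martingales $(M_t)_{0\le t\le1}$ with $M_0=0$ and $\E M_1^2\le1$. Then $r_n(\cP)\le2/\sqrt n$, but some $\cP$-sequence has $\liminf_n\|\bar Z_n\|\ge\frac12$ almost surely.
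\end{enumerate}
\end{theorem}

Part (c) shows that independence cannot be removed from Theorem 2 of \cite{KR}.

\begin{remark}
The hypothesis of (a) is clear for super-reflexive spaces and for spaces with the Schur property. It is also known that every weakly compact set is super weakly compact in the predual of a von Neumann algebra (see \cite{LR}), and in the Lipschitz-free space over a super-reflexive space \cite{Silber}. So independence can always be dropped in $L^1$, in the trace class, and in the Kantorovich--Rubinstein norm over $\R^d$ or $\ell_2$. The Schur space $(\sum_n\ell_\infty^n)_{\ell_1}$ has no finite cotype, and so has no decoupling inequality \cite[Corollary 4]{CV1}. Independence can be dropped there too. In the other direction, a decoupling inequality gives $m_n=O(r_n)$, so the cotype 2 lattice in (b) does not satisfy one.
\end{remark}

\begin{remark}
If $\B$ contains power trees, then an ultrapower of $\B$ contains an infinite tree satisfying (J1) and (J2), and hence a James forest. The proof of Theorem \ref{T4}(a) does not use separability, so Theorem \ref{T3}(a) applies to super-reflexive spaces and to $L^1$. For super-reflexive spaces its conclusion is due to Pisier \cite{Pisier}, whose use of submultiplicativity we follow.
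\end{remark}

\begin{remark}
Theorems \ref{T2} and \ref{T3} compare worst cases over a family of laws. They do not compare an individual martingale with its own decoupled version.
\end{remark}

\section{The Deterministic case}

As in \cite{KR}, we separate the recursion from the probabilistic estimates. Theorem 5 of \cite{KR} assumes that $\sum\alpha_nz_{n+1}$ converges, which is more than we will have. We use the following variant, with a noise condition of the kind introduced by Kushner and Clark \cite{KC}.

\begin{theorem}\label{T5}
Assume \eqref{steps} and \eqref{drift}. Let $(z_n)\subset\B$ be such that for every $\epsilon>0$ there is $p_0$ with
\begin{equation}\label{KC}
\Bigl\|\sum_{k=p}^n\alpha_kz_{k+1}\Bigr\|\le\epsilon\Bigl(1+\sum_{k=p}^n\alpha_k\Bigr),\qquad n\ge p\ge p_0 .
\end{equation}
Let $x_{n+1}=x_n-\alpha_n(G(x_n)+\phi_nz_{n+1})$, where $\phi_n=1+\max_{k\le n}\|x_k\|$. Then $x_n\to x^*$.
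\end{theorem}

\begin{proof}
Put $a_n=\theta\alpha_n$. Fix $0<\epsilon<(1-\rho)/4$, and $p\ge p_0$ such that $a_n\le1$ for $n\ge p$. Let $w_p=0$ and $w_{n+1}=(1-a_n)w_n+\phi_n\alpha_nz_{n+1}$. For fixed $n$, the numbers $q_k=\phi_k\prod_{k<j\le n}(1-a_j)$, $p\le k\le n$, are nondecreasing. With $q_{p-1}=0$, summation by parts gives
\[
w_{n+1}=\sum_{k=p}^nq_k\alpha_kz_{k+1}=\sum_{k=p}^n(q_k-q_{k-1})\sum_{i=k}^n\alpha_iz_{i+1}.
\]
Since $\sum_{k=p}^na_k\prod_{k<j\le n}(1-a_j)\le1$, condition \eqref{KC} yields
\[
\|w_{n+1}\|\le\epsilon\Bigl(q_n+\sum_{k=p}^nq_k\alpha_k\Bigr)\le2\epsilon\phi_n .
\]
Let $y_n=x_n-x^*+w_n$. Then $y_{n+1}=(1-a_n)y_n+a_n(x_n-x^*-\theta^{-1}G(x_n))$, and so
\begin{equation}\label{yrec}
\|y_{n+1}\|\le\bigl(1-(1-\rho)a_n\bigr)\|y_n\|+2\epsilon\rho a_n\phi_n .
\end{equation}
By induction, $\|y_n\|\le\|y_p\|+2\epsilon\rho\phi_n/(1-\rho)$. Therefore
\[
\|x_n-x^*\|\le\|y_p\|+\frac{2\epsilon\phi_n}{1-\rho}\le\|y_p\|+\frac{\phi_n}2,\qquad n\ge p .
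\]
It follows that $\phi_n\le\phi_p+\|x^*\|+\|y_p\|+\phi_n/2$, so $\phi_\infty=\sup_n\phi_n$ is finite. As $\sum a_n=\infty$, \eqref{yrec} now gives $\limsup_n\|x_n-x^*\|\le2\epsilon\phi_\infty/(1-\rho)$. Let $\epsilon\downarrow0$.
\end{proof}

We will also need a standard pigeonhole principle. A \emph{copy} of $T_a$ is a set of nodes that is order isomorphic to $T_a$. The restriction of a $(\delta,\omega)$-tree to such a copy is again a $(\delta,\omega)$-tree.

\begin{lemma}\label{L6}
If the nodes of $T_{a+b-1}$ are coloured red and blue, there is a red copy of $T_a$ or a blue copy of $T_b$.
\end{lemma}

\begin{proof}
This is clear if $a=1$ or $b=1$. Otherwise we use induction on $a+b$, and may assume that the root is red. If there is no blue copy of $T_b$, each of the two subtrees attached to the root contains a red copy of $T_{a-1}$. Together with the root these form a red copy of $T_a$.
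\end{proof}

\section{Proofs of Main Results}

We will repeatedly use the following consequence of orthogonality. If $\xi_1,\dots,\xi_q$ are real, adapted to $(\cG_i)$, and have conditional variances at most $v^2$, then
\begin{equation}\label{scalar}
\Bigl\|\frac1q\sum_{i=1}^q\bigl(\xi_i-\E[\xi_i\mid\cG_{i-1}]\bigr)\Bigr\|_2\le\frac v{\sqrt q}.
\end{equation}
Given step sizes satisfying \eqref{steps}, we partition $\{0,1,2,\dots\}$ into consecutive intervals $I_1,I_2,\dots$ with
\begin{equation}\label{blocks}
\textstyle 1\le\sum_{k\in I_j}\alpha_k\le2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\sigma^2>0$ bound the second moments of the laws in $\cP$.

\emph{Necessity.} Suppose that $\mu=\inf_nm_n>0$. Concatenate independent $\cP$-sequences of lengths $2^j$, $j\ge0$, each of whose averages has $L^2$ norm at least $\mu/2$. By Jensen's inequality, $\|\bar Z_n\|_2\ge\mu/4$ for $n=2^{j+1}-1$. By \eqref{scalar} with $\xi_i=\|Z_i\|$, we have $\|(\|\bar Z_n\|-\sigma)_+\|_2\to0$. Hence $\bar Z_n$ does not tend to $0$ in probability, and $\cP$ is not admissible. The same argument applies to $r_n$ and independent sequences, and it also proves the last assertion.

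\emph{Sufficiency.} Let $(Z_n)$ be a $\cP$-sequence and assume $m_n\to0$. Alternatively, let $(Z_n)$ be independent, with its natural filtration, and assume $r_n\to0$. We claim that in both cases, for each $\epsilon>0$ there is $\ell$ such that
\begin{equation}\label{select}
\E\Bigl[\,\Bigl\|\sum_{i=1}^\ell v_iZ_{k_i+1}\Bigr\|\ \Big|\ \cF_{k_1}\Bigr]\le\epsilon\ell
\end{equation}
whenever $k_1<\dots<k_\ell$ and $v_i\in\{0,1\}$ is $\cF_{k_i}$-measurable.

In the first case, list the times $k_i$ with $v_i=1$, followed by $k_\ell+1,k_\ell+2,\dots$, and let $\tau_1<\dots<\tau_\ell$ be the first $\ell$ entries. These are stopping times, and $(Z_{\tau_i+1})$ is a $\cP$-sequence, also after conditioning on an event of $\cF_{k_1}$. The conditional expectation of its sum given $\cF_{k_\ell+1}$ is the sum in \eqref{select}. So the left side of \eqref{select} is at most $\ell m_\ell$.

In the second case, let $(Z_n')$ be an independent copy of $(Z_n)$ and put $D_i=Z_{k_i+1}-Z'_{k_i+1}$. By Jensen's inequality we may replace $Z_{k_i+1}$ by $D_i$. Write $v_i=(1+\eta_i)/2$ with $\eta_i=\pm1$. Each $D_i$ is symmetric and independent of the past, so $(\eta_iD_i)$ has the same conditional law as $(D_i)$. So the left side of \eqref{select} is at most $2\ell r_\ell$. This proves the claim.

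Now let $\chi_k\in[0,1]$ be $\cF_k$-measurable. Let $H_j$ be the maximum of $\|\sum_{k\in J}\alpha_k\chi_kZ_{k+1}\|$ over the initial segments $J$ of $I_j$. We show that $H_j\to0$ almost surely.

Fix $\epsilon$ and $\ell$ as in \eqref{select}. Put $L=\sigma^2/\epsilon$, $U_k=\|Z_k\|\Ind_{\{\|Z_k\|>L\}}$ and $\alpha_j^*=\max_{k\in I_j}\alpha_k$. For $0<u<\alpha_j^*$, let $N(u)$ be the number of $k\in I_j$ with $\alpha_k>u$. Cut these indices into consecutive groups $g$ of size $\ell$, leaving fewer than $\ell$ over. Put $S_g=\sum_{k\in g}\Ind_{\{\alpha_k\chi_k>u\}}Z_{k+1}$. Note that $(\|S_g\|-\ell L)_+\le\sum_{k\in g}U_{k+1}$. Hence, for every initial segment $J$,
\[
\Bigl\|\sum_{k\in J}\Ind_{\{\alpha_k\chi_k>u\}}Z_{k+1}\Bigr\|
\le\sum_g\min(\|S_g\|,\ell L)+\ell L+\sum_{k\in I_j}\Ind_{\{\alpha_k>u\}}U_{k+1}.
\]
By \eqref{select}, the first sum on the right is at most $\epsilon N(u)+\Delta_j(u)$, where $\Delta_j(u)$ is a sum of at most $N(u)$ real martingale differences bounded by $\ell L$. Integrating over $u$ and using $\int N(u)\,du\le2$, we get
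\begin{equation}\label{Hj}
H_j\le2\epsilon+\ell L\alpha_j^*+\int_0^{\alpha_j^*}|\Delta_j(u)|\,du+\sum_{k\in I_j}\alpha_kU_{k+1}.
\end{equation}
By Burkholder's inequality, the $L^4$ norm of $\Delta_j(u)$ is at most $c\ell L\sqrt{N(u)}$ for an absolute constant $c$. Also $\int_0^{\alpha_j^*}\sqrt{N(u)}\,du\le(2\alpha_j^*)^{1/2}$. So the fourth moment of the integral in \eqref{Hj} is $O((\alpha_j^*)^2)$. This is summable in $j$, so the integral tends to $0$ almost surely.

Next, $\E[U_{k+1}\mid\cF_k]\le\sigma^2/L=\epsilon$, and $\sum_k\alpha_k(U_{k+1}-\E[U_{k+1}\mid\cF_k])$ converges almost surely, being an $L^2$-bounded martingale. Thus $\limsup_jH_j\le4\epsilon$ almost surely. As $\epsilon$ is arbitrary, $H_j\to0$.

Taking positive and negative parts, we may allow $\chi_k\in[-1,1]$. Choose
\[
\chi_k=\frac{\lambda_k(X_0,\dots,X_k)}{C(1+\max_{i\le k}\|X_i\|)} .
\]
An interval $[p,n]$ meets at most $2+\sum_{k=p}^n\alpha_k$ of the $I_j$. Hence $z_{k+1}=C\chi_kZ_{k+1}$ satisfies \eqref{KC} almost surely, and Theorem \ref{T5} completes the proof.
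\end{proof}

We record two points about measurability. First, the closure of a noise model under weak convergence of measures is a noise model with the same $r_n$, by uniform integrability and lower semicontinuity. Its $m_n$ can only be larger. So in proving upper bounds for $m_n$ we may assume that the model is closed.

Second, we record a $\cP$-sequence together with its conditional laws, as $(\nu_1,Z_1,\nu_2,Z_2,\dots)$. This is a random element of a Polish space, and the conditional law of $Z_i$ given $(\nu_1,Z_1,\dots,\nu_i)$ is $\nu_i\in\cP$. For closed $\cP$, this property is expressed by countably many integral identities. So it is inherited, almost surely, by the regular conditional law of any later part of the sequence given the past.

The next lemma is the main step. We let a dependent sequence branch. A chain then sees the dependent sequence itself, while an antichain sees conditionally independent ones. Averaging over long blocks makes the resulting estimates hold for all chains and antichains at once.

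\begin{lemma}\label{L7}
Let $\omega$ be nondecreasing, and let $\mathfrak F$ be a family of closed noise models with $kr_k(\cP)\le\omega(k)$ for all $k$ and all $\cP\in\mathfrak F$. Put $m_t^*=\sup_{\cP\in\mathfrak F}m_t(\cP)$, and suppose that $\mu=\inf_tm_t^*>0$.

Let $h\ge1$, $\epsilon>0$, and let $\Psi$ be a finite set of convex 1-Lipschitz functions on $\B$. Then there are $\cP\in\mathfrak F$ and pairs $(y_s,\bar\nu_s)\in\B\times\conv\cP$, $s\in T_h$, such that $(y_s/(2\mu))_{s\in T_h}$ is a $(\frac14,\omega/\mu)$-tree and
\begin{equation}\label{dom}
\psi(y_s)\le\int\psi\,d\bar\nu_s+\epsilon,\qquad\psi\in\Psi,\ s\in T_h .
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=\omega(1)$. Cut a $\cP$-sequence of length $t\ge\ell$ into groups of length $\ell$ and a remainder. Applying \eqref{scalar} to the norms of the group averages gives
\[
\bigl\|(\|\bar Z_t\|-m^*_\ell)_+\bigr\|_2\le\sigma\lfloor t/\ell\rfloor^{-1/2}+\sigma\ell/t .
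\]
Since $m_\ell^*$ can be made as close to $\mu$ as we wish,
\begin{equation}\label{upper}
\bigl\|(\|\bar Z_t\|-\mu)_+\bigr\|_2\to0\quad\text{as }t\to\infty,
\end{equation}
uniformly over $\cP\in\mathfrak F$ and over $\cP$-sequences.

For each $t$, choose $\cP\in\mathfrak F$ and a $\cP$-sequence of length $ht$ with $\|\bar Z_{ht}\|_2\ge\mu-1/t$. By \eqref{upper}, the $L^2$ norm of $\min(\|\bar Z_{ht}\|,\mu)$ tends to $\mu$. Hence, for these sequences,
\begin{equation}\label{conc}
\|\bar Z_{ht}\|\to\mu\quad\text{in probability.}
\end{equation}

Cut $(\nu_i,Z_i)_{i\le ht}$ into $h$ blocks of length $t$. We attach a random block $(\nu_i^s,Z_i^s)_{i\le t}$ to each node $s\in T_h$, starting from the root. If $s$ has length $l$, its block is drawn, with fresh randomness, from the conditional law of the $(l+1)$st block given that the first $l$ blocks are those attached to the ancestors of $s$. Thus each maximal chain carries a copy of the original sequence. Put
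\[
y_s=\frac1t\sum_{i=1}^tZ_i^s,\qquad\bar\nu_s=\frac1t\sum_{i=1}^t\nu_i^s .
\]
We show that each required property holds with probability tending to $1$ as $t\to\infty$. This suffices, because the number of nodes, chains and antichains does not depend on $t$.

\emph{Chains.} Let $\eta=\mu/(4h)$. By \eqref{upper} and \eqref{conc}, with probability tending to $1$ we have $\|y_s\|\le\mu+\eta$ for all $s$, and the sum of the $y_s$ over each maximal chain has norm at least $h(\mu-\eta)$. A functional $f$ norming this sum then satisfies, at each node of the chain,
\[
f(y_s)\ge h(\mu-\eta)-(h-1)(\mu+\eta)\ge\mu/2 .
\]
So the vectors $y_s/(2\mu)$ lie in the unit ball and satisfy (J1) with $\delta=\frac14$.

\emph{Antichains.} Let $A$ be an antichain of size $k$, and let $A^-$ be the set of strict ancestors of its nodes. No node of $A^-$ belongs to $A$ or descends from a node of $A$. So, given the blocks at $A^-$, the blocks at $A$ are independent.

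Let $\cG_{i-1}$ be generated by the blocks at $A^-$ together with $(\nu_1^s,Z_1^s,\dots,\nu_i^s)$, $s\in A$. Given $\cG_{i-1}$, the vectors $Z_i^s$, $s\in A$, are independent with laws $\nu_i^s\in\cP$. Therefore $\xi_i=\|\sum_{s\in A}Z_i^s\|$ satisfies $\E[\xi_i^2\mid\cG_{i-1}]\le\omega(k)^2$. By \eqref{scalar} and Chebyshev's inequality,
\[
\Bigl\|\sum_{s\in A}y_s\Bigr\|\le\frac1t\sum_{i=1}^t\xi_i\le2\omega(k)
\]
with probability at least $1-1/t$. This gives (J2).

\emph{Test functions.} By convexity, $\psi(y_s)\le t^{-1}\sum_i\psi(Z_i^s)$. By \eqref{scalar}, the right side differs from $\int\psi\,d\bar\nu_s$ by at most $\sigma/\sqrt t$ in $L^2$. This gives \eqref{dom}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
By Theorem \ref{T1}, it is enough to construct a James forest from a closed model $\cP$ with $r_k\to0$ and $\inf_nm_n>0$. After scaling, $\inf_nm_n=\frac12$. Call a tree \emph{good} if it is a $(\frac14,\omega)$-tree with $\omega(k)=2kr_k$. Lemma \ref{L7} provides good trees of every height. We have to choose them so that cancellation also takes place between different trees. We do this by iterated limits, as in the construction of spreading models \cite{BS}.

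Let $D=\B\times\conv\cP$. Call a subset of $D$ \emph{large} if, for every $h$, it contains pairs $(y_s,\nu_s)$, $s\in T_h$, such that $(y_s)$ is a good tree. By Lemma \ref{L6}, a union of two sets that are not large is not large. For a convex 1-Lipschitz function $\psi$ and $\epsilon>0$, let
\[
D(\psi,\epsilon)=\Bigl\{(y,\nu)\in D:\ \psi(y)\le\int\psi\,d\nu+\epsilon\Bigr\}.
\]
By Lemma \ref{L7}, every finite intersection of such sets is large. So these sets, together with the complements of the sets that are not large, have the finite intersection property. Let $\cU$ be an ultrafilter on $D$ containing all of them. Every member of $\cU$ is large.

Define $\psi_0(v)=\|v\|$ and
\[
\psi_{l+1}(v)=\lim_{(y,\nu)\to\cU}\int\psi_l(v+z)\,\nu(dz).
\]
Each $\psi_l$ is convex and 1-Lipschitz, with $0\le\psi_l(v)\le\|v\|+lr_1$. We claim that, for $j,l\ge0$ with $j+l\ge1$ and independent $\zeta_1,\dots,\zeta_j$ with laws in $\conv\cP$,
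\begin{equation}\label{psi}
\E\,\psi_l(\zeta_1+\dots+\zeta_j)\le(j+l)\,r_{j+l}.
\end{equation}
For $l=0$ this follows by conditioning on the components of the mixtures. To pass from $l$ to $l+1$, note that the functions $v\mapsto\int\psi_l(v+z)\,\nu(dz)$ are 1-Lipschitz and bounded by $\|v\|+(l+1)r_1$. So they converge along $\cU$ uniformly on compact sets. The law of $\zeta_1+\dots+\zeta_j$ is tight and has a first moment, so the limit commutes with the expectation. Thus \eqref{psi} for $(j,l+1)$ follows from \eqref{psi} for $(j+1,l)$. In particular,
\[
\psi_k(0)\le kr_k .
\]

We now choose good trees $(x_s)_{s\in T_h}$ for $h=1,2,\dots$ in turn. Let $V_h$ be the finite set of sums, including $0$, formed by taking at most one vector from each tree already chosen. Consider the set of $(y,\nu)\in D$ such that
\begin{equation}\label{choice}
\psi_l(v+y)\le\psi_{l+1}(v)+2^{-h}\qquad\text{for all }v\in V_h,\ l\le h .
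\end{equation}
This set belongs to $\cU$, by the definition of $\psi_{l+1}$ and because $D(\psi_l(v+\cdot),2^{-h-1})\in\cU$. So it is large, and we can choose a good tree of height $h$ all of whose vectors satisfy \eqref{choice}.

Let $k\le h_1<\dots<h_k$ and $s_i\in T_{h_i}$. Applying \eqref{choice} $k$ times, starting from the last vector, we get
\begin{equation}\label{across}
\|x_{s_1}+\dots+x_{s_k}\|\le\psi_k(0)+1\le kr_k+1 .
\end{equation}
Given $\epsilon>0$, choose $k$ with $2r_k+1/k<\epsilon$. Let $\|f\|\le1$, and let $A\subset T$ be an antichain on which $f(x_s)\ge\epsilon$. Since the trees are good, $A$ has fewer than $k$ nodes in each tree. By \eqref{across}, $A$ meets fewer than $k$ trees of height at least $k$, and hence fewer than $2k$ trees in all. So $|A|<2k^2$. This is \eqref{few}, and $(x_s)_{s\in T}$ is a James forest.
\end{proof}

For the converse statements we turn trees into noise. Suppose that $(x_s)_{s\in T_h}$ is a $(\delta,\omega)$-tree for each $h$, where $\omega(k)=o(k)$. Choose an increasing sequence of positive integers $d_n$ such that $N_n=2^{d_n}$ satisfies
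\[
N_n\ge n^{16},\qquad\omega(N_n)\le\delta N_n/2 .
\]
In the tree of height $nd_n+1$, keep only the strings of lengths $0,d_n,\dots,nd_n$. Each non-terminal node $s$ now has $N_n$ children. Let $\bar x_s$ be the average of $x_c$ over these children $c$, so that $\|\bar x_s\|\le\delta/2$ by (J2). Let $\pi_s$ be the law of $x_c-\bar x_s$ for a uniformly chosen child $c$. Let $\cP_n$ be the set of the laws $\pi_s$ obtained from this tree.

\begin{lemma}\label{L8}
\begin{enumerate}[(i)]
\item If $s_0,s_1,\dots,s_n$ is a path from the root to a terminal node of this $N_n$-ary tree, there is $f$ with $\|f\|\le1$ and $f(x_{s_i}-\bar x_{s_{i-1}})\ge\delta/2$ for all $i$. In particular, $m_n(\cP_n)\ge\delta/2$.
\item If $k\le n^4$, then $kr_k(\cP_n)\le2\omega(k)+2$. If (J2) holds on all of $T$, the same bound holds for $\bigcup_{n'\ge n}\cP_{n'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement in (i) follows from (J1) and $\|\bar x_s\|\le\delta/2$. For the second, choose the path at random.

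For (ii), let $c_1,\dots,c_k$ be independent uniform children of nodes $s_1,\dots,s_k$. Suppose that $s_i$ and $s_j$ lie in the same tree, with $i\ne j$ and $s_i$ no longer than $s_j$. Given $c_j$, at most one child of $s_i$ is equal or comparable to $c_j$. Each node has at least $k^4$ children. So the $c_i$ are distinct and form an antichain, except on an event of probability at most $k^{-2}$. Hence $\|\sum_ix_{c_i}\|_2\le\omega(k)+1$. Subtracting the mean at most doubles this bound.
\end{proof}

We also note that, since $kr_k$ is nondecreasing,
\begin{equation}\label{union}
\textstyle r_k\bigl(\bigcup_j\cQ_j\bigr)\le\sum_jr_k(\cQ_j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
Apply the construction to a James forest, and let $\cP'=\bigcup_n\cP_n$. Fix $k\ge2$. The laws in $\bigcup_{n<k}\cP_n$ are carried by a bounded subset of a finite dimensional subspace, so for this model $r_l\to0$ as $l\to\infty$. Recall that the limit of $r_l$ is its infimum. By \eqref{union} and Lemma \ref{L8}(ii),
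\[
\lim_lr_l(\cP')\le r_k\Bigl(\bigcup_{n\ge k}\cP_n\Bigr)\le\frac{2\omega(k)+2}k .
\]
Hence $r_l(\cP')\to0$. Let $\cP$ consist of the dilations of the laws in $\cP'$ by factors in $[1,2]$. By convexity in the factors, $r_l(\cP)\le2r_l(\cP')$. So $\cP$ is admissible under independence, by Theorem \ref{T1}. Its laws are finitely supported in the ball of radius $4$.

Now fix the step sizes and the intervals \eqref{blocks}. During $I_j$ we descend the tree defining $\cP_n$, where $n=|I_j|$, starting at its root. At a node $s$ at time $k$, we draw $z$ from $\pi_s$ and set $Z_{k+1}=\kappa z$. We then move to the first child $c$ with $x_c-\bar x_s=z$. The factor $\kappa\in[1,2]$ may depend on the history and is specified below. By Lemma \ref{L8}(i), every path satisfies
\[
\Bigl\|\sum_{k\in I_j}\alpha_kZ_{k+1}\Bigr\|\ge\delta/2\qquad\text{for all }j .
\]
If $I_j=[p,q]$, this sum equals $X_p-X_{q+1}-\sum_{k\in I_j}\alpha_kX_k$. Hence $\limsup_n\|X_n\|\ge\delta/8$.

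It remains to make the law of the noise a function of the current iterate. There are finitely many histories of each length, and we go through them in order of length. At a history of length $k$ with current state $x$, the possible next states are $(1-\alpha_k)x-\alpha_k\kappa z$, where $z$ ranges over the support of $\pi_s$. These vectors $z$ are distinct, and they are nonzero by Lemma \ref{L8}(i). So for all but finitely many $\kappa\in[1,2]$, the next states differ from each other and from all states assigned so far. Choose such a $\kappa$.

Each reachable state $x$ now determines its history, including the time. Let $\nu_x$ be the law of the noise at that history. Outside the countable set of reachable states, let $\nu_x$ be a fixed element of $\cP$. This kernel is Borel and has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) By scaling, take $A=1$. Let $\mathfrak F$ be the family of all closed noise models with $r_k\le k^{-\beta}$ for all $k$, and define $m_t^*$ as in Lemma \ref{L7}. Then $m_t^*>0$, and $m_t^*$ also bounds $m_t$ for models that satisfy this condition but are not closed. Since $\B$ does not contain power trees, Lemma \ref{L7} gives $\inf_tm_t^*=0$. We claim that
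\begin{equation}\label{submult}
m^*_{nt}\le m_n^*\,m_t^* .
\end{equation}

Fix $\cP\in\mathfrak F$. For $a\ge1$, let $\cP^{(a)}$ be the set of laws of $a^{\beta-1}(\zeta_1+\dots+\zeta_a)$, where the $\zeta_j$ are independent with laws in $\cP$. Then
\[
r_k(\cP^{(a)})\le a^\beta r_{ak}(\cP)\le k^{-\beta}.
\]
If $Z^{(1)},\dots,Z^{(a)}$ are independent $\cP$-sequences, then $(a^{\beta-1}\sum_jZ_i^{(j)})_i$ is a $\cP^{(a)}$-sequence. Consequently
\[
\Bigl\|\frac1a\sum_{j=1}^a\bar Z_t^{(j)}\Bigr\|_2\le a^{-\beta}m_t^* .
\]
Let $\cQ$ be the set of laws of $\bar Z_t/m_t^*$, as $(Z_i)$ ranges over all $\cP$-sequences. We have shown that $r_a(\cQ)\le a^{-\beta}$ for all $a$, so $m_n(\cQ)\le m_n^*$. The $n$ block averages of a $\cP$-sequence of length $nt$, divided by $m_t^*$, form a $\cQ$-sequence. This proves \eqref{submult}.

Choose an integer $b\ge2$ with $m_b^*\le\frac12$, and put $\gamma=\log2/\log b$. Since $nm_n^*$ is nondecreasing, for $b^{j-1}<n\le b^j$ we get
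\[
m_n^*\le b\,m^*_{b^j}\le b\,2^{-j}\le b\,n^{-\gamma}.
\]

For the last assertion of (a), the recursion gives
\[
X_n-x^*=\frac1n\sum_{k<n}\bigl(X_k-x^*-\theta^{-1}G(X_k)\bigr)-\theta^{-1}\bar Z_n .
\]
So $e_n=\|X_n-x^*\|_2$ satisfies $e_n\le\frac\rho n\sum_{k<n}e_k+bAn^{-\gamma}$. Since $\rho<1-\gamma'$, we can choose $L$ with $\rho L/(1-\gamma')+e_0+bA\le L$. Induction then gives $e_n\le Ln^{-\gamma'}$ for $n\ge1$.

(b) Construct the models $\cP_n$ from trees with $\omega(k)=Kk^{1-\beta}$. We first show that
\begin{equation}\label{unif}
r_k(\cP_n)\le K'k^{-\beta/4}\qquad\text{for all }k,n,
\end{equation}
with $K'$ depending only on $K$. For $k\le n^4$ this follows from Lemma \ref{L8}(ii).

Let $k>n^4$. With the notation of that proof, a sum of $k$ independent variables with laws in $\cP_n$ can be written as $\sum_ca_cx_c$, where
\[
a_c=\sum_{i=1}^k\bigl(\Ind_{\{c_i=c\}}-\Prob(c_i=c)\bigr),\qquad\sum_c|a_c|\le2k,\qquad\E\sum_ca_c^2\le k .
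\]
Here $c$ ranges over $n$ levels, each of which is an antichain. Let $\eta=Kk^{-\beta/2}$ and $\|f\|\le1$. If $f(x_c)\ge\eta$ at $j$ nodes of one level, then $j\eta\le Kj^{1-\beta}$, so $j\le\sqrt k$. Hence $|f(x_c)|\ge\eta$ at no more than $2n\sqrt k$ nodes in all. By the Cauchy--Schwarz inequality,
\[
\Bigl\|\sum_ca_cx_c\Bigr\|\le2k\eta+(2n\sqrt k)^{1/2}\Bigl(\sum_ca_c^2\Bigr)^{1/2}.
\]
So $r_k(\cP_n)\le2Kk^{-\beta/2}+\sqrt{2n}\,k^{-1/4}\le2Kk^{-\beta/2}+\sqrt2\,k^{-1/8}$. Since $\beta\le\frac12$, this proves \eqref{unif}.

Given $\epsilon_n\to0$, choose $n_j\uparrow\infty$ with $j\epsilon_{n_j}\le2^{-j-1}\delta$. Let $\cP$ be the union over $j\ge1$ of the models $\cP_{n_j}$ dilated by $2^{-j}$. By \eqref{union} and \eqref{unif}, $r_k(\cP)\le K'k^{-\beta/4}$. By Lemma \ref{L8}(i), $m_{n_j}(\cP)\ge2^{-j-1}\delta\ge j\epsilon_{n_j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
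(a) Suppose that $(x_s)_{s\in T}$ is a James forest. By \eqref{few}, for each $f\in\B^*$ and $\epsilon>0$, only finitely many trees contain a node with $|f(x_s)|\ge\epsilon$. So the forest, in any enumeration, is a weakly null sequence. We show that it is not relatively super weakly compact.

Take $q$ from \eqref{few} for $\epsilon=\delta/2$. Given $n$, choose $d$ with $2^d>nq$, and work in a tree of height greater than $nd$. We choose a chain $s_1,\dots,s_n$ and functionals $f_1,\dots,f_n$, starting from the root $s_1$. Given $s_1,\dots,s_i$, let $f_i$ be provided by (J1) for this chain. The $2^d$ descendants of $s_i$ at distance $d$ form an antichain. So one of them, $s_{i+1}$, satisfies $f_l(x_{s_{i+1}})<\delta/2$ for all $l\le i$. Thus
\[
f_i(x_{s_j})\ge\delta\quad(j\le i),\qquad f_i(x_{s_j})\le\delta/2\quad(j>i).
\]
Let $n\to\infty$ along a free ultrafilter. We obtain an infinite sequence in the ultrapower of the forest, and functionals of norm at most $1$, satisfying the same inequalities. By Grothendieck's double limit criterion, that sequence is not relatively weakly compact.

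(b) Index the coordinates of $c_0$ by the terminal nodes of $T$, and let $x_s$ be the indicator of the terminal nodes extending $s$. Then (J1) and (J2) hold with $\delta=1$ and $\omega=1$. After scaling, an isomorphic embedding carries a James forest to a James forest.

Next, let $\B$ be B-convex and not super-reflexive, and let $\cP$ be the set of all centred laws on its unit ball. By Beck's strong law \cite{Beck} and Theorem \ref{T1}, $r_n(\cP)\to0$. Since $\B$ is not super-reflexive, there is $c>0$ such that for each $n$ some martingale with $n$ increments in the unit ball has expected norm at least $cn$ (see \cite{Pisier}). So $m_n(\cP)\ge c$, and Theorems \ref{T1} and \ref{T2}(a) give a James forest.

Finally, on $\R^{T_h}$ consider the norm
\[
|y|_h=\max\Bigl\{\Bigl(\sum_{s\in A}y_s^2\Bigr)^{1/2}:\ A\subset T_h\text{ an antichain}\Bigr\}.
\]
Let $E_h$ be the dual space, and let $\B=(\sum_hE_h)_{\ell_2}$, with unit vectors $(e_s)_{s\in T}$. This space is reflexive, and $(e_s)$ is a normalized 1-unconditional basis. The norm $|\cdot|_h$ is 2-convex with constant $1$. So $\B$ is 2-concave, and therefore has cotype 2 (see \cite[Sections 1.d and 1.f]{LT}).

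A chain meets an antichain at most once, so the indicator of a nonempty chain has $|\cdot|_h$-norm $1$. This gives (J1) for $(e_s)$ with $\delta=1$. The Cauchy--Schwarz inequality gives $\|\sum_{s\in A}e_s\|\le|A|^{1/2}$ for antichains in each $T_h$, and hence for antichains in $T$. This is (J2).

(c) A sum of independent martingales is a martingale, so Doob's inequality gives $r_n(\cP)\le2/\sqrt n$, as in \cite{KR}. For the second assertion we adapt the binary search example for threshold functions (see \cite{RST2}). Let $M$ be a continuous martingale with $M_0=0$ and $M_1=\pm1$. For instance, take $M_t=\E[\operatorname{sgn}W_1\mid W_u,\,u\le t]$ for a Brownian motion $W$.

Put $J_0=[0,1]$. Given $J_{n-1}$, let $Z_n$ vanish to the left of the middle third of $J_{n-1}$, run through an independent copy of $M$ on that third, and remain constant afterwards. If $Z_n(1)=1$, let $J_n$ be the closed right third of $J_{n-1}$. Otherwise let it be the closed left third. Then $(Z_n)$ is a $\cP$-sequence.

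At the point $t\in\bigcap_nJ_n$ we have $Z_n(t)=\Ind_{\{Z_n(1)=1\}}$ for all $n$. These indicators are independent with mean $\frac12$. Hence $\liminf_n\|\bar Z_n\|\ge\frac12$ almost surely.
\end{proof}

\end{document}
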